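# Cancellation of the two biases in double-kernel conditional density estimation

Claude

*Autonomous unpublished manuscript*

## Summary

The double-kernel local linear estimator of a conditional density $g(y|x)$ has one bias from smoothing in $x$ and another from smoothing in $y$. We ask whether the two can cancel, and whether the crossvalidation rule of Fan & Yim (2004) would notice. We consider independent scalar pairs, smooth densities with $g$ not affine in $x$, and symmetric nonnegative kernels, the one in $x$ having compact support. The leading biases can cancel precisely when $g$ is a harmonic function after rescaling, as in scale models with Cauchy errors. For bandwidths searched between $n^{-1/3}$ and a small constant, the crossvalidated integrated squared error has exact order $n^{-2p/(2p+1)}$ whenever an explicit index $p$ is finite. The classical rate corresponds to $p=1$, and every positive integer occurs. The index is infinite when $g$ is harmonic, the reciprocal of the design density is affine and the kernels form a van Dantzig pair. If these properties hold on a neighbourhood of the estimation interval, the error is $O_P(n^{-1})$, and the ratio of the selected bandwidths is a root-$n$ consistent estimator of the rescaling constant.

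*Some key words:* Bandwidth selection; Cauchy distribution; Conditional density function; Crossvalidation; Harmonic function; Parametric rate; van Dantzig pair.

## 1. Introduction

Fan et al. (1996) estimate a conditional density by smoothing each response with one kernel and then regressing locally on the covariate with another. Fan & Yim (2004) choose the two bandwidths jointly, by crossvalidation over an interval $[a,b]$ of covariate values. For kernels of unit variance the leading bias is
$$
\tfrac12(h_1^2g_{xx}+h_2^2g_{yy}), \tag{1·1}
$$
where subscripts on $g$ denote partial derivatives. Balancing its square against the variance gives an integrated squared error of order $n^{-2/3}$.

This calculation presumes that (1·1) cannot vanish identically. For a joint density on the plane the presumption is correct, since by Liouville's theorem no probability density is harmonic. A conditional density, however, is estimated on the strip $[a,b]\times\mathbb R$, which carries many positive harmonic functions that integrate to one in $y$. The Cauchy density with scale $x$ is an example. How far can the cancellation then go, and does crossvalidation exploit it without being told?

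Existing asymptotic theory sets this case aside. Hall et al. (2004), for conditional densities, and Li & Racine (2004), for local linear regression, assume that the leading term of the risk has a finite minimiser. Minimax results for smoothness classes, such as those of Li et al. (2021), describe the worst case. Terrell & Scott (1992) and Hazelton (1998) remove the bias of a density estimator at a single point, using a bandwidth tailored to that point. A global error of order $n^{-1}$ is known for band-limited densities, but it requires kernels that take negative values (Ibragimov & Khas'minskii, 1982; Chacón et al., 2007).

We determine the rate in the degenerate case, for independent data, smooth densities and a compactly supported kernel in $x$. It depends on the kernels and on the design density, neither of which affects the classical rate. At best it is the parametric rate. This is reached with nonnegative second-order kernels and the unmodified crossvalidation criterion, at every member of an infinite-dimensional family of conditional densities. The kernels that achieve it solve a classical problem of van Dantzig on characteristic functions.

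Section 2 describes the cancellation, § 3 states the results and § 4 gives examples. Proofs are in the Appendix.

## 2. Bias of the double-kernel estimator

### 2·1. *The estimator*

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a scalar pair with design density $f$ and conditional density $g$. Write $K_h(y)=K(y/h)/h$, and similarly $W_h$. The estimator $\hat g_h(y|x)$, with $h=(h_1,h_2)$, is the value of $\alpha$ that minimises, jointly with $\beta$,
$$
\sum_{i=1}^n\{K_{h_2}(Y_i-y)-\alpha-\beta(X_i-x)\}^2W_{h_1}(X_i-x).
$$
The following conditions hold throughout.

*Condition* 1. The kernels $W$ and $K$ are symmetric Lipschitz probability densities with unit variance. The support of $W$ lies in $[-d,d]$, and $W'$ has bounded variation. All moments of $K$ are finite, and $vK'(v)$ is bounded and integrable.

*Condition* 2. On a compact interval $J$ containing $[a,b]$ in its interior, $f$ is positive and infinitely differentiable, and $x\mapsto g(\cdot|x)$ is infinitely differentiable as a map into every $L^2$ Sobolev space on $\mathbb R$.

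We write $\|\cdot\|$ for the norm of $L^2(dy)$ and put
$$
\|\chi\|_f^2=\int_a^b\|\chi(\cdot|x)\|^2f(x)\,dx,
$$
with inner product $\langle\cdot,\cdot\rangle_f$. The loss is $\mathrm{ISE}(h)=\|\hat g_h-g\|_f^2$.

Replacing the empirical distribution in the least-squares problem by the true one gives the bias function
$$
B_h(\cdot|x)=K_{h_2}*\int W^*(u)\,g(\cdot|x+h_1u)\,du-g(\cdot|x). \tag{2·1}
$$
Here the equivalent kernel is
$$
W^*(u)=W(u)f(x+h_1u)(\alpha_0+\alpha_1u), \tag{2·2}
$$
with $\alpha_0$ and $\alpha_1$ determined by $\int W^*=1$ and $\int uW^*=0$.

### 2·2. *Harmonic conditional densities*

We call $g$ *harmonic* on an interval if, for some $c>0$, the equation $g_{xx}+c^2g_{yy}=0$ holds for all $y$ and all $x$ in that interval. In terms of $\psi(\omega|x)=\int e^{i\omega y}g(y|x)\,dy$, this says that
$$
\psi_{xx}=c^2\omega^2\psi . \tag{2·3}
$$
Solving (2·3) on $[x_0,x_1]$, with $\ell=c(x_1-x_0)$ and $\theta=(x-x_0)/(x_1-x_0)$, gives
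$$
\psi(\omega|x)=\frac{\sinh\{(1-\theta)\ell\omega\}}{\sinh \ell\omega}\,\psi(\omega|x_0)+\frac{\sinh \theta\ell\omega}{\sinh \ell\omega}\,\psi(\omega|x_1). \tag{2·4}
$$
The second multiplier is the Fourier transform of the positive function $\sin\pi\theta/[2\ell\{\cosh(\pi y/\ell)+\cos\pi\theta\}]$, whose integral is $\theta$. Thus (2·4) is the Poisson integral for a strip (Widder, 1961). Any two probability distributions can be placed at $x_0$ and $x_1$. The result is a harmonic conditional density that has the smoothness in Condition 2 on compact subintervals of $(x_0,x_1)$.

### 2·3. *The roles of the kernels and the design*

Let
$$
m(\omega)=\int e^{\omega u}W(u)\,du,\qquad k(\omega)=\int e^{i\omega v}K(v)\,dv .
$$
If $1/f$ is affine on the smoothing window, the linear factor in (2·2) can be taken equal to $1/f(x+h_1u)$, so that $W^*=W$ exactly. If $g$ is also harmonic there, then by (2·3) the Fourier transform of $B_h$ is
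$$
\{m(ch_1\omega)\,k(h_2\omega)-1\}\,\psi(\omega|x). \tag{2·5}
$$
Since $m\ge1$, averaging over $x$ sharpens the density in the $y$-direction. Smoothing in $y$ undoes this exactly if $h_2=ch_1$ and
$$
m(\omega)k(\omega)=1\quad\text{for all real }\omega. \tag{2·6}
$$
Distributions satisfying (2·6) form a *van Dantzig pair* (Lukacs, 1968).

Define the *kernel index* $p_K\ge2$ by
$$
m(\omega)k(\omega)=1+A\omega^{2p_K}+o(\omega^{2p_K}),\qquad A\ne0,
$$
and put $p_K=\infty$ if every Taylor coefficient of $mk-1$ vanishes. In the latter case the Taylor series of $k$ is that of $1/m$ and has positive radius of convergence. Then $k$ is analytic along the real line, and (2·6) holds.

Write $\rho=1/f$, and define the *design index* by
$$
p_f=\begin{cases}2,&\text{if $\rho''/\rho$ is not constant on }[a,b],\\ 3,&\text{if $\rho''/\rho$ is a nonzero constant on }[a,b],\\ \infty,&\text{if $\rho$ is affine on }[a,b].\end{cases}
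$$
Finally, put $p=\min(p_K,p_f)$ if $g$ is harmonic on $[a,b]$, and $p=1$ otherwise.

For $2\le p<\infty$, Lemma A1 supplies a constant $\tau$ and a function $\Gamma$, not a multiple of $g_{yy}$, such that
$$
B_h=\tfrac12t\,g_{yy}+h_1^{2p}\Gamma+O\{|h|^2(|t|+h_1^{2p})\},\qquad t=h_2^2-c^2h_1^2-\tau h_1^4. \tag{2·7}
$$
The constant that replaces the usual squared-bias functional is
$$
\gamma=\begin{cases}\frac12\{\|g_{xx}\|_f\|g_{yy}\|_f+\langle g_{xx},g_{yy}\rangle_f\},&p=1,\\[2pt] c^{-2p}\min_\lambda\|\Gamma-\lambda g_{yy}\|_f^2,&2\le p<\infty.\end{cases} \tag{2·8}
$$

## 3. Bandwidth selection

Let $I_i$ be the indicator of $X_i\in[a,b]$, and let $\hat g_{h,-i}$ be the estimator computed without the $i$th pair. The criterion of Fan & Yim (2004) is
$$
\mathrm{CV}(h)=\frac1n\sum_{i=1}^nI_i\left\{\int\hat g_{h,-i}(y|X_i)^2\,dy-2\hat g_{h,-i}(Y_i|X_i)\right\}.
$$
Call $\varepsilon>0$ *admissible* if $[a-d\varepsilon,b+d\varepsilon]\subset J$. For a fixed admissible $\varepsilon$, let $\hat h$ minimise $\mathrm{CV}$ over $H_n=[n^{-1/3},\varepsilon]^2$. With probability tending to one, the criterion is well defined and continuous on $H_n$. Put $V=(b-a)\int W^2\int K^2$.

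**Theorem 1.** *Assume Conditions* 1 *and* 2, *and that $g_{xx}$ does not vanish identically on $[a,b]\times\mathbb R$.*

(i) *If $p<\infty$, then $\gamma>0$ and, for every sufficiently small fixed $\varepsilon$,*
$$
\frac{\mathrm{ISE}(\hat h)}{\inf_{h\in H_n}\mathrm{ISE}(h)}\to1,\qquad n^{2p/(2p+1)}\,\mathrm{ISE}(\hat h)\to\Big(1+\frac1{2p}\Big)(2p\gamma V^{2p})^{1/(2p+1)}
$$
*in probability.*

(ii) *If $g$ is harmonic on $J$, $1/f$ is affine on $J$ and the kernels satisfy* (2·6), *then for every admissible $\varepsilon$*
$$
\mathrm{ISE}(\hat h)=O_P(n^{-1}),\qquad \hat h_2/\hat h_1=c+O_P(n^{-1/2}),\qquad 1/\hat h_1=O_P(1).
$$

For small $\varepsilon$, and apart from densities affine in $x$, crossvalidation therefore beats the rate $n^{-2/3}$ if and only if $g$ is harmonic on $[a,b]$. Part (i) also shows that none of the three requirements in (ii) can fail on $[a,b]$ without losing a power of $n$.

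In case (ii) the selected bandwidths do not tend to zero. The criterion has a valley of width $n^{-1/2}$ along the line $h_2=ch_1$, and its minimiser falls into that valley. A search over a coarse grid would generally miss it.

The gain survives small departures from the harmonic family.

**Theorem 2.** *In the setting of Theorem* 1(ii), *let $q$ be another conditional density satisfying Condition* 2, *such that $q_{xx}+c^2q_{yy}$ is not a multiple of $g_{yy}$ on $[a,b]\times\mathbb R$. Suppose that the $n$th sample has conditional density $g_n=(1-\delta_n)g+\delta_nq$, where $\delta_n\downarrow0$. Then, for every sufficiently small fixed $\varepsilon$,*
$$
\|\hat g_{\hat h}-g_n\|_f^2=O_P\{n^{-1}+(\delta_n/n)^{2/3}\},
$$
*and this order is exact if $n\delta_n^2\to\infty$.*

These results concern a given density or sequence of densities, so they do not conflict with minimax bounds over smoothness classes. They do not cover dependent data, or a Gaussian $W$, whose support is unbounded.

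## 4. Examples

*Example* 1 (*Kernels*). The coefficient of $\omega^4$ in $mk$ is the sum of the excess kurtoses of $W$ and $K$, divided by 24. Two Epanechnikov kernels therefore have $p_K=2$.

The Epanechnikov kernel nevertheless has a van Dantzig partner. On the scale where its support is $[-1,1]$,
$$
m(\omega)=\frac{3(\omega\cosh\omega-\sinh\omega)}{\omega^3}=\prod_{j\ge1}\Big(1+\frac{\omega^2}{z_j^2}\Big),
$$
where the $z_j$ are the positive roots of $\tan z=z$. Hence $1/m$ is the characteristic function of $\sum_jL_j/z_j$, for independent standard Laplace variables $L_j$. This construction goes back to Schoenberg (1951). Since $1/m$ and its derivatives decay exponentially, the resulting density $K_0$ satisfies Condition 1 after rescaling. In the same way, the partner of the triangular kernel is the convolution of two logistic densities.

For an integer $r\ge2$, add to $K_0$ a small multiple of the $(2r)$th derivative of a smooth even bump supported near zero. The result is a kernel with $p_K=r$. With a uniform design, every index in Theorem 1 thus occurs.

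*Example* 2 (*Cauchy scale models*). Let $Y=Z+cX\xi$, where $\xi$ is standard Cauchy, $Z$ has an arbitrary distribution, $(X,Z,\xi)$ are independent and $J\subset(0,\infty)$. Then $\psi(\omega|x)=E(e^{i\omega Z})e^{-cx|\omega|}$, which satisfies (2·3). Table 1 lists the resulting rates. In its last entry, $\hat h_2/\hat h_1$ estimates the slope $c$ of the scale function at the root-$n$ rate.

Table 1. *Order of* $\mathrm{ISE}(\hat h)$ *for a conditional density harmonic on* $J$, *with Epanechnikov* $W$ *and small* $\varepsilon$

| Design density on $J$ | $K$ Epanechnikov | $K=K_0$ |
|---|---|---|
| Normal | $n^{-4/5}$ | $n^{-4/5}$ |
| Exponential | $n^{-4/5}$ | $n^{-6/7}$ |
| Uniform, or proportional to $1/x$ | $n^{-4/5}$ | $O_P(n^{-1})$ |

*Example* 3 (*Light tails and location models*). Heavy tails are not necessary. Placing point masses at the origin at both ends in (2·4) gives
$$
g(y|x)=\frac{\sin\pi x\,\cosh\pi y}{\cosh^2\pi y-\cos^2\pi x}\qquad(0<x<1),
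$$
which has exponential tails and obeys Table 1. In contrast, a location model with regression function $\mu$ has $\psi_{xx}=(i\omega\mu''-\omega^2\mu'^2)\psi$. This is incompatible with (2·3), so such models have $p=1$.

## Appendix

### *Proofs*

Let $\|\chi\|_S^2=\|\chi\|^2+\|\chi_y\|^2$, and let $\mathcal H$ be the Hilbert space with norm
$$
\|\chi\|_{\mathcal H}^2=\int_a^b\{\|\chi(\cdot|x)\|_S^2+\|\chi_x(\cdot|x)\|_S^2\}\,dx .
$$
The one-dimensional Sobolev inequality gives
$$
\sup_{x,y}|\chi(y|x)|\le\sup_x\|\chi(\cdot|x)\|_S\le C\|\chi\|_{\mathcal H}. \tag{A·1}
$$
Here and below $C$ is a constant that may change between occurrences.

By Conditions 1 and 2, $h\mapsto B_h$ extends to an infinitely differentiable $\mathcal H$-valued function of signed bandwidths, and it is even in each of them. Remainders in expansions of $B_h$ are measured in $\mathcal H$. Taylor's theorem gives
$$
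B_h=\tfrac12(h_1^2g_{xx}+h_2^2g_{yy})+O(|h|^4),\qquad \frac{\partial B_h}{\partial(h_2^2)}=\tfrac12g_{yy}+O(|h|^2). \tag{A·2}
$$
Since $g(\cdot|x)$ is a density, $g_{yy}\ne0$. If $g$ is harmonic on $[a,b]$, then (2·4) shows that $\psi$ is smooth in $x$, that it and its $x$-derivatives are continuous in $(x,\omega)$, and that $\psi\ne0$ for all small $\omega$.

**Lemma A1.** *If $2\le p<\infty$, then* (2·7) *holds with $\Gamma\in\mathcal H$ not a multiple of $g_{yy}$.*

*Proof.* Let $\mu_j=\int u^jW$. As $W$ is a density with $\mu_2=1$, the Cauchy–Schwarz inequality gives $\mu_4>1$ and $\mu_6>\mu_4^2$.

Write $W^*=W(1-e)$. By (2·2),
$$
e(u)=\frac{\rho(x+h_1u)-\alpha_0-\alpha_1u}{\rho(x+h_1u)},\qquad \int We=\int uWe=0 .
$$
The numerator is $n_0+n_1u+h_1^2\rho''u^2/2+h_1^3\rho'''u^3/6+O(h_1^4)$, with derivatives evaluated at $x$. The two constraints force $n_0=O(h_1^2)$ and $n_1=O(h_1^3)$. Dividing, and using the constraints again to identify the affine part, we obtain
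$$
e(u)=h_1^2e_2(u^2-1)+h_1^3e_3(u^3-\mu_4u)+O(h_1^4), \tag{A·3}
$$
where
$$
e_2=\frac{\rho''}{2\rho},\qquad e_3=\frac{\rho'''}{6\rho}-\frac{\rho'\rho''}{2\rho^2}.
$$
If $\rho$ is affine on $[a,b]$, every Taylor coefficient of $e$ in $h_1$ vanishes for $x\in[a,b]$.

By (2·3), $\partial_x^{2j}\psi=(c\omega)^{2j}\psi$ and $\partial_x^{2j+1}\psi=(c\omega)^{2j}\psi_x$ on $[a,b]$. The Fourier transforms of the Taylor coefficients of $B_h$ are therefore the Taylor coefficients of
$$
k(h_2\omega)\int W(1-e)\left\{\psi\cosh(c\omega h_1u)+\psi_x\frac{\sinh(c\omega h_1u)}{c\omega}\right\}du-\psi . \tag{A·4}
$$
Restrict (A·4) to the curve $h_2^2=c^2h_1^2+\tau h_1^4$. Only even powers of $h_1$ occur, and the coefficient of $h_1^2$ is zero. Let $A_2$ be the coefficient of $\omega^4$ in $mk$. By (A·3), the coefficient of $h_1^4$ is
$$
\big[A_2c^4\omega^4-\tfrac12\{\tau+c^2(\mu_4-1)e_2(x)\}\omega^2\big]\psi . \tag{A·5}
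$$
The transform of $g_{yy}$ is $-\omega^2\psi$. There are three cases.

First suppose that $p=2$. Take $\tau=0$, and let $\Gamma$ have transform (A·5). If $\Gamma$ were a multiple of $g_{yy}$, dividing by $\omega^2\psi$ for small $\omega$ would show that $A_2=0$ and that $e_2$ is constant. This contradicts $p=2$.

Next suppose that $p\ge3$ and $p_f=\infty$. Take $\tau=0$. The series (A·4) is then that of (2·5), so its first nonzero term is $A(ch_1\omega)^{2p}\psi$. The function $\omega^{2p}\psi$ is not a multiple of $\omega^2\psi$.

The remaining case is $p=p_f=3$. Here $A_2=0$ and $\rho''=\kappa\rho$ for a constant $\kappa\ne0$, so that $e_2=\kappa/2$ and $e_3=-\kappa\rho'/(3\rho)$. The choice $\tau=-c^2(\mu_4-1)\kappa/2$ makes (A·5) vanish. By (A·3), the coefficient of $h_1^6$ has the form
$$
\omega^2\big\{P(x,\omega^2)\psi-\tfrac16c^2(\mu_6-\mu_4^2)e_3(x)\psi_x\big\},
$$
where $P$ is a polynomial in $\omega^2$ with coefficients smooth in $x$. Since $\rho''\ne0$, there is a subinterval on which $e_3\ne0$.

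If this coefficient were a multiple of $\omega^2\psi$, then on that subinterval $\psi_x=Q\psi$ for another such polynomial $Q$. Differentiating in $x$ and using (2·3) would give
$$
Q_x+Q^2=c^2\omega^2
$$
for small $\omega$, and hence as an identity of polynomials. Let $j$ be the largest degree of $Q$ in $\omega^2$ on the subinterval. If $j=0$, the left side is free of $\omega$. If $j\ge1$, it has degree $2j\ge2$ in $\omega^2$ at some $x$. Both are impossible.

In each case $B_h=h_1^{2p}\Gamma+O(h_1^{2p+2})$ on the curve. Integrating the second relation in (A·2) from the curve to the actual value of $h_2^2$ gives (2·7). $\square$

The next lemma compares the criterion and the loss with
$$
M(h)=\|B_h\|_f^2+v(h),\qquad v(h)=\frac V{nh_1h_2}.
$$
Its decomposition is the usual one for least squares crossvalidation (Hall, 1983; Härdle & Marron, 1985). What is needed in addition is a remainder of order $n^{-1}$, uniformly over a region in which the bias may vanish.

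**Lemma A2.** *Suppose that, for $h\in(0,\varepsilon]^2$,*
$$
\|B_h\|_{\mathcal H}\le C\|B_h\|_f, \tag{A·6}
$$
$$
\|B_h\|_f\ge C^{-1}|h|^2\quad\text{whenever }\min(h_1,h_2)\le C^{-1}\max(h_1,h_2). \tag{A·7}
$$
*Then there is a random variable $c_n$, not depending on $h$, such that for each $\eta>0$*
$$
\sup_{h\in H_n}\big\{|\mathrm{CV}(h)-c_n-M(h)|+|\mathrm{ISE}(h)-M(h)|-\eta M(h)\big\}_+=O_P(n^{-1}).
$$
*The same is true when $g$ varies with $n$, provided that the bounds in Condition* 2, (A·6) *and* (A·7) *hold uniformly.*

*Proof. Step* 1: *the design.* Let $F$ be the distribution function of $X$, let $F_n$ be its empirical version, and let $F_{n,-i}$ omit $X_i$. Put $\Delta=\sup|F_n-F|+2/n=O_P(n^{-1/2})$. We work on the event $\Delta\le n^{-2/5}$, whose probability tends to one. On this event $\Delta/h_1\le n^{-1/15}$, and every subinterval of $J$ of length $O(h_1)$ contains $O(nh_1)$ design points.

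Let $G$ be any of these distribution functions. Put $u=(z-x)/h_1$ and $R(x,z)=g(\cdot|z)-g(\cdot|x)-(z-x)g_x(\cdot|x)$, and define
$$
s_j^G=\int h_1^{-1}W(u)u^j\,dG(z),\qquad T_j^G=\int h_1^{-1}W(u)u^jR(x,z)\,dG(z).
$$
Let $(\alpha_0^G,\alpha_1^G)$ be the first row of the inverse of the matrix $(s^G_{j+l})_{j,l=0,1}$. Local linear weights reproduce affine functions, so the bias under design $G$ is
$$
B^G=K_{h_2}*(\alpha_0^GT_0^G+\alpha_1^GT_1^G)+K_{h_2}*g-g,
$$
and $B^F=B_h$.

As functions of $z$, the integrand of $s_j^G$ and its $x$-derivative have total variations $O(h_1^{-1})$ and $O(h_1^{-2})$. For $T_j^G$ the corresponding variations, in the norm $\|\cdot\|_S$, are $O(h_1)$ and $O(1)$. Integration by parts shows that replacing $G$ by $G'$ changes each of these four quantities by at most its variation times $\sup|G-G'|$.

The moment matrix is uniformly positive definite for $G=F$, and hence for every $G$ considered. Moreover $\alpha_j^G=O(1)$, $\partial_x\alpha_j^G=O(h_1^{-1})$, $T_j^G=O(h_1^2)$ and $\partial_xT_j^G=O(h_1)$. The product rule now gives, uniformly on $H_n$ and in $i$,
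$$
\|B^{F_n}-B_h\|_{\mathcal H}\le C\Delta,\qquad \|B^{F_{n,-i}}-B^{F_n}\|_{\mathcal H}\le C/n. \tag{A·8}
$$

Write $\hat g_h(y|x)=\sum_jw_j(x)K_{h_2}(Y_j-y)$ and $D_l=h_l\,\partial/\partial h_l$. The same estimates, together with $\alpha_0^F=1/f(x)+O(h_1)$ and $\alpha_1^F=O(h_1)$, give
$$
|w_j(x)|+|D_1w_j(x)|\le\frac{C\,I(|X_j-x|\le dh_1)}{nh_1},\qquad \sum_jw_j(x)^2=\frac{\int W^2+O(h_1+n^{-1/15})}{nh_1f(x)}. \tag{A·9}
$$
Both relations also hold for the leave-one-out weights $w_{ij}$ at $x=X_i$, where $w_{ii}=0$.

*Step* 2: *a maximal inequality.* Let $E_X$ denote expectation given the design. Suppose that a Hilbert-space-valued process $Z(h)$ satisfies
$$
E_X\|DZ(h)\|^2\le C\sigma(h)^2\qquad(D=1,\ D_1,\ D_2,\ D_1D_2),
$$
where $\sigma(h)^2$ is $n^{-1}$ or $(n^2h_1h_2)^{-1}$. Divide $H_n$ into squares whose sides, in the coordinates $\log h_1$ and $\log h_2$, lie between 1 and 2. Applying the Sobolev inequality in each coordinate bounds the supremum of $\|Z\|^2$ on a square by $C$ times the integral of $\sum_D\|DZ\|^2$ over it. The sum of $(h_1h_2)^{1/2}$ over the squares is bounded. Therefore
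$$
\sup_{h\in H_n}\,(h_1h_2)^{1/4}\|Z(h)\|/\sigma(h)=O_P(1). \tag{A·10}
$$

*Step* 3: *decomposition.* Put $g_i=g(\cdot|X_i)$, $\nu_i(\chi)=\chi(Y_i)-\langle\chi,g_i\rangle$ and $\zeta_j=K_{h_2}(Y_j-\cdot)-K_{h_2}*g_j$. Let
$$
\mathcal E_i=\hat g_{h,-i}(\cdot|X_i)-g_i=B^{F_{n,-i}}(\cdot|X_i)+\sum_jw_{ij}\zeta_j .
$$
With $c_n=n^{-1}\sum_iI_i\{\|g_i\|^2-2g_i(Y_i)\}$, we have the identity
$$
\mathrm{CV}(h)-c_n=\frac1n\sum_iI_i\{\|\mathcal E_i\|^2-2\nu_i(\mathcal E_i)\}.
$$
Since $\int|\zeta_j|\le2$ and $\sum_j|w_{ij}|\le C$, (A·1) and (A·8) allow us to replace $B^{F_{n,-i}}$ by $B^{F_n}$ at a cost of $O(n^{-1})$. Write $\beta=\|B_h\|_f$. By (A·6) and (A·8), $\|B^{F_n}\|_{\mathcal H}\le C(\beta+\Delta)$. Expanding the identity leaves terms of four kinds.

(a) *Squared bias.* The function $x\mapsto\|B^{F_n}(\cdot|x)\|^2$ has supremum and variation on $[a,b]$ at most $C\|B^{F_n}\|_{\mathcal H}^2$. Integration by parts and (A·8) give
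$$
n^{-1}\sum_iI_i\|B^{F_n}(\cdot|X_i)\|^2=\beta^2+O(\Delta\beta+\Delta^2).
$$

(b) *Diagonal terms.* As $g$ is bounded, $\|\zeta_j\|^2=h_2^{-1}\int K^2+O(1)$. Also $n^{-1}\sum_iI_i/f(X_i)=b-a+O(\Delta)$. By (A·9),
$$
n^{-1}\sum_{i,j}I_iw_{ij}^2\|\zeta_j\|^2=v(h)\{1+O(|h|+n^{-1/15})\}.
$$

(c) *Degenerate terms.* These are
$$
n^{-1}\sum_{j\ne l}\Big(\sum_iI_iw_{ij}w_{il}\Big)\langle\zeta_j,\zeta_l\rangle,\qquad n^{-1}\sum_{i\ne j}I_iw_{ij}\nu_i(\zeta_j).
$$
In each sum, $O(n^2h_1)$ coefficients are nonzero, and they and their $D_1$-derivatives are $O\{1/(nh_1)\}$. The random factors are the doubly centred versions of $(K*K)_{h_2}(Y_j-Y_l)$ and $K_{h_2}(Y_j-Y_i)$. They and their $D_2$-derivatives have conditional second moments $O(h_2^{-1})$, and factors belonging to different unordered pairs are conditionally uncorrelated. Step 2 applies with $\sigma^2=(n^2h_1h_2)^{-1}$. Both sums are thus $O_P(1)\,n^{-1}(h_1h_2)^{-3/4}$, uniformly on $H_n$.

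(d) *Linear terms.* These are the values at $\chi=B^{F_n}$ of the functionals
$$
\chi\mapsto n^{-1}\sum_iI_i\nu_i\{\chi(\cdot|X_i)\},\qquad \chi\mapsto n^{-1}\sum_j\Big\langle\zeta_j,\sum_iI_iw_{ij}\chi(\cdot|X_i)\Big\rangle .
$$
Regard them as random elements of the dual of $\mathcal H$. Each is a sum of $n$ conditionally independent centred elements. By (A·1) and (A·9), these elements and their derivatives $D_1$, $D_2$ and $D_1D_2$ have norm $O(n^{-1})$; here we use $\int|D_2\zeta_j|\le C$. Step 2 applies with $\sigma^2=n^{-1}$. The linear terms are thus $O_P(1)\,n^{-1/2}(h_1h_2)^{-1/4}(\beta+\Delta)$, uniformly on $H_n$.

The loss $\mathrm{ISE}(h)$ has the same expansion, with $w_j(x)$ in place of $w_{ij}$, with $\int_a^b\cdots f(x)\,dx$ in place of $n^{-1}\sum_iI_i\cdots$, and without the terms in $\nu_i$. All the bounds above apply to it.

*Step* 4: *absorbing the errors.* We have shown that both differences in the lemma are at most
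$$
O_P(1)\big\{\beta n^{-1/2}(h_1h_2)^{-1/4}+n^{-1}(h_1h_2)^{-3/4}\big\}+C(|h|+n^{-1/15})\,v(h),
$$
where the $O_P(1)$ factor is free of $h$. By Young's inequality, the first part is at most $\eta M(h)+O_P(n^{-1})$.

It remains to bound $C|h|v(h)$. If $\min(h_1,h_2)>C^{-1}\max(h_1,h_2)$, this term is $O\{n^{-1}(h_1h_2)^{-1/2}\}$, and Young's inequality applies again. Otherwise (A·7) is available. Then either $C|h|\le\eta$, or $\beta$ is bounded below by a positive constant depending on $\eta$ while $v(h)\le Vn^{-1/3}$. In both cases $C|h|v(h)\le\eta M(h)$ for large $n$. As $\eta$ is arbitrary, the lemma follows. Every constant depends on $g$ only through the stated bounds. $\square$

Whenever Lemma A2 applies, the inequality $\mathrm{CV}(\hat h)\le\mathrm{CV}(h)$ yields, for each $\eta>0$,
$$
M(\hat h)\le(1+\eta)\min_{H_n}M+O_P(n^{-1}). \tag{A·11}
$$
If $n\min_{H_n}M\to\infty$, it follows that $\mathrm{ISE}(\hat h)$ and $\inf_{H_n}\mathrm{ISE}$ are both equal to $\{1+o_P(1)\}\min_{H_n}M$.

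*Proof of Theorem* 1(i). Suppose first that $p=1$. Neither $g_{xx}$ nor $g_{yy}$ is zero, and neither is a negative multiple of the other. Hence $\gamma>0$. By (A·2), for small $\varepsilon$ both norms of $B_h$ are of exact order $|h|^2$, which gives (A·6) and (A·7). For a fixed value of $s=h_1h_2$, the minimum of $\|h_1^2g_{xx}+h_2^2g_{yy}\|_f^2/4$ is $\gamma s^2$, and it is attained at a fixed ratio $h_2/h_1$.

Now let $p\ge2$. By Lemma A1, $\gamma>0$, and for small $\varepsilon$ both norms of $B_h$ are of exact order $|t|+h_1^{2p}$. This gives (A·6). It also gives (A·7), because $|t|\ge C^{-1}|h|^2$ when $h_2/h_1$ is sufficiently large or sufficiently small.

Choosing $t=0$ and $h_1=n^{-1/(4p+2)}$ shows that $\min M=O(n^{-2p/(2p+1)})$. Any $h$ at which $M$ has this order satisfies
$$
h_1\to0,\qquad t=O(n^{-p/(2p+1)}),\qquad h_1h_2\ge C^{-1}n^{-1/(2p+1)} .
$$
Thus $t=o(h_1h_2)$, and so $h_2/h_1\to c$. By (2·7) and (2·8), $\|B_h\|_f^2\ge\{1+o(1)\}\gamma s^{2p}$ for such $h$, where again $s=h_1h_2$. Equality holds when $t$ is a suitable constant multiple of $h_1^{2p}$.

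In both cases, therefore,
$$
\min_{H_n}M\sim\min_{s>0}\Big(\gamma s^{2p}+\frac V{ns}\Big)=\Big(1+\frac1{2p}\Big)(2p\gamma V^{2p})^{1/(2p+1)}n^{-2p/(2p+1)},
$$
since the optimal bandwidths have order $n^{-1/(4p+2)}$ and lie in $H_n$. The remark following (A·11) completes the proof. $\square$

*Proof of Theorem* 1(ii). Formula (2·5) holds exactly on $[0,\varepsilon]^2$, so by (2·6) we have $B_h=0$ when $h_2=ch_1$. Put $t=h_2^2-c^2h_1^2$. Then $B_h=t\,a_h$, where $a_h$ is the average of $\partial B/\partial(h_2^2)$ over the segment from $c^2h_1^2$ to $h_2^2$.

The map $h\mapsto a_h\in\mathcal H$ is continuous on $[0,\varepsilon]^2$. By (2·5), the transform of $a_h$ is $-\frac12\omega^2\{1+O(\omega^2)\}\psi$ as $\omega\to0$, so $a_h\ne0$. By compactness, both norms of $B_h$ are of exact order $|t|$. Hence (A·6) and (A·7) hold.

At a fixed point of $(0,\varepsilon)^2$ with $h_2=ch_1$, we have $M(h)=O(n^{-1})$. By (A·11), $M(\hat h)=O_P(n^{-1})$, and Lemma A2 then gives $\mathrm{ISE}(\hat h)=O_P(n^{-1})$. The two summands of $M(\hat h)$ show separately that
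$$
\hat h_2^2-c^2\hat h_1^2=O_P(n^{-1/2}),\qquad (\hat h_1\hat h_2)^{-1}=O_P(1).
$$
As $\hat h_2\le\varepsilon$, the remaining two assertions follow. $\square$

*Proof of Theorem* 2. The bias is linear in the conditional density. Let $t=h_2^2-c^2h_1^2$. The preceding proof and (A·2) show that the bias for $g_n$ is
$$
\tfrac12t\,g_{yy}+\tfrac12\delta_nh_1^2(q_{xx}+c^2q_{yy})+O\{(|h|^2+\delta_n)(|t|+\delta_nh_1^2)\}.
$$
The two leading functions are linearly independent. For small $\varepsilon$ and large $n$, both norms of the bias therefore have exact order $|t|+\delta_nh_1^2$, uniformly in $n$, and Lemma A2 applies.

Since $|t|+\delta_nh_1^2\ge C^{-1}\delta_nh_1h_2$, with a matching upper bound when $t=0$, the minimum of $M$ has the same order as
$$
\min_{0<s\le\varepsilon^2}\{\delta_n^2s^2+(ns)^{-1}\}.
$$
The minimising $s$ is at least $C^{-1}n^{-1/3}$, so the lower limit of $H_n$ plays no part, and the order is $n^{-1}+(\delta_n/n)^{2/3}$. The upper bound follows from (A·11) and Lemma A2. If $n\delta_n^2\to\infty$, then $n\min M\to\infty$, and the remark following (A·11) shows that the order is exact. $\square$
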